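# Sharp Limits on the Capacity of Electromagnetic Channels over All Passive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We optimize the propagation environment of a Maxwell channel as well as its source. The channel has finitely many square integrable antennas, unit white noise at the receiver, no feedback, and mean square input current at most $r$. We prove that no passive environment, even a nonreciprocal or time varying one, carries more than $\kappa(g^2r)^{1/3}$ nats per unit time. Here $g$ is the product of the $L_2$ norms of the two arrays and $\kappa=0.5767\ldots$. The constant is best possible: empty coaxial cavities with suitably shaped antennas approach it.

For prescribed antennas, and time invariant environments that keep far from them, we obtain bounds in terms of the radiation resistances. For any two TEM antennas in a coaxial line the optimum is found exactly. If $\rho$ is the signal to noise ratio of an ideal one-way link, the best rate per degree of freedom is $\frac12\log(2+\rho)$ for $\rho\ge 10.36\ldots$, and $\kappa\rho^{1/3}$ below that value. For any compactly supported array in free space and its point reflection, on a compact band of nonzero frequencies, a large empty metal sphere comes asymptotically within 1.02 dB of the best distant environment.

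**Key words:** Maxwell Equations, Channel Capacity, Passivity, Triangular Matrices, Cavities.

**Subject Classification AMS:** 94A40, 35Q61, 47B10, 78A50.

## 1 Introduction

A basic aim of electromagnetic information theory is to find the limits that the field equations themselves place on communication. Ahmed, Rezaei and Loyka [1] modelled a MIMO channel as an evolution equation on the energy space. They proved that an optimal source exists in any weakly compact convex class satisfying the power constraint. Their environment is fixed, and its capacity is not computed.

Later work has given quantitative results. Kuang, Miller and Miller [2] bound the capacity between two regions of free space at one frequency. Amaolo et al. [3] bound it over all structures made of a given material in a given region, again at one frequency; in their examples the bounds are within an order of magnitude of optimized designs. Singh and Marzetta [4] compute the capacity of a given lossless two-port, and find that it grows without bound with the load resistance when only delivered power is charged. The classical limits of Bode [5] and Hansen [6] range over passive networks, but concern flat gain. See [7] for the present state of the subject.

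In this paper we maximize capacity over the passive environment, with no restriction on its size or materials, and without fixing the frequency. There are three main results.

1. When only the norms of the arrays are fixed, the supremum of the capacity per unit time is exactly $\kappa(g^2r)^{1/3}$. The upper bound holds on every finite time interval (Theorems 4.3 and 5.1).
2. When two TEM antennas in a coaxial line are prescribed, the supremum over distant time invariant environments is given by an explicit formula, at every power (Theorems 4.5 and 5.2).
3. For an array in free space and its point reflection, on a compact band of nonzero frequencies, an empty sphere is within 1.02 dB of that supremum in the limit of large size. For single antennas at high enough signal to noise ratio it is optimal in that limit (Theorem 5.3).

Section 2 describes the channels and section 3 states the optimization problems. Section 4 derives the upper bounds from an inequality for triangular matrices. Section 5 constructs environments that approach them, and section 6 lists what remains open.

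**Some notations:** For a compact operator $M$ we write $s_j(M)$ for its singular values, $\|M\|_1$ for its trace norm and $\|M\|_2$ for its Hilbert–Schmidt norm. For a function $h$ on $[0,\infty)$ with $h(0)=0$ we set
$$h[M]=\sum_j h(s_j(M)).$$
Also $\operatorname{Re}M=(M+M^*)/2$, $\log_+=\max(\log,0)$, and $P_\eta(\omega)=\eta/(\pi(\eta^2+\omega^2))$ is the Poisson kernel. Logarithms are natural. A *band* is a set $\Sigma=\{\omega\in\mathbb R:\omega_1\le|\omega|\le\omega_2\}$ with $0\le\omega_1<\omega_2\le\infty$.

## 2 Channel Dynamics

### 2.1 Passive Channels

Choose units in which the vacuum permittivity and permeability equal 1. Let $\Omega\subset\mathbb R^3$ be open, possibly unbounded, with perfectly conducting walls. The transmit antennas $b_1,\dots,b_n$ and the receive antennas $b'_1,\dots,b'_m$ belong to $L_2(\Omega,\mathbb R^3)$. The field starts from rest and obeys
$$\varepsilon\,\partial_t\mathbf E=\nabla\times\mathbf H-\sigma\mathbf E+\sum_j x_j(t)b_j,\qquad \mu\,\partial_t\mathbf H=-\nabla\times\mathbf E,\qquad dy_i=(b'_i,\mathbf E)\,dt+dW_i. \tag{1}$$
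Here $W$ is a standard Brownian motion independent of the input $x$. The matrices $\varepsilon(\xi),\mu(\xi)$ are symmetric, bounded and uniformly positive, and $\varepsilon=I$ on the antennas. The conductivity $\sigma(t,\xi)$ is a bounded matrix, piecewise continuous in $t$, with nonnegative symmetric part.

Without input, the energy $\int(\varepsilon\mathbf E\cdot\mathbf E+\mu\mathbf H\cdot\mathbf H)$ cannot increase. Hence (1) is an instance of the following notion.

**Definition 2.1.** A *passive channel* consists of a strongly continuous evolution family of contractions $U(t,\tau)$, $0\le\tau\le t$, on a real Hilbert space $\mathcal H$, and linear maps $B:\mathbb R^n\to\mathcal H$ and $G:\mathbb R^m\to\mathcal H$. Its output is
$$dy=(Fx)(t)\,dt+dW,\qquad (Fx)(t)=\int_0^tG^*U(t,\tau)Bx(\tau)\,d\tau. \tag{2}$$
Its *coupling* is $g=\|B\|_2\|G\|_2$.

For (1) we have $g^2=\sum_j\|b_j\|^2\sum_i\|b'_i\|^2$, which does not depend on the environment. The distributed source model of [1], with bounded input and output operators, is the case of a unitary group.

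Passivity will enter through one fact. Given $t_1<\dots<t_N$, let $\mathcal K$ be the self-adjoint operator on $\mathcal H^N$ with entries $\mathcal K_{ij}=U(t_i,t_j)$ for $i\ge j$. With $z_i=\sum_{j\le i}U(t_i,t_j)v_j$ we have
$$(\mathcal Kv,v)=\|z_1\|^2+\sum_{i\ge2}\bigl(\|z_i\|^2-\|U(t_i,t_{i-1})z_{i-1}\|^2\bigr)\ge\|z_N\|^2\ge0. \tag{3}$$

### 2.2 Time Invariant Channels

Suppose $U(t,\tau)=S(t-\tau)$. Put $k(t)=(B\ \,G)^*S(t)(B\ \,G)$ and $k(-t)=k(t)^*$ for $t\ge0$. By (3) and Bochner's theorem, $k(t)=\pi^{-1}\int e^{i\omega t}R(d\omega)$ for a finite nonnegative matrix measure $R$. The impedance matrix is
$$Z(s)=\int_0^\infty e^{-st}k(t)\,dt=\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix},\qquad \operatorname{Re}Z(\eta+i\omega)=(P_\eta*R)(\omega)\ge0\quad(\eta>0). \tag{4}$$
The transfer function is $H=Z_{21}$. The entries of $Z$ are linear combinations of analytic functions with nonnegative real part. So they belong to the Smirnov class, as do all polynomials in them, and they have boundary values almost everywhere.

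Now place the transmit array alone in fixed time invariant passive surroundings, such as free space or a semi-infinite guide. The same construction gives $n\times n$ matrices $k_T,R_T,Z_T$. The density $R_T(\omega)$ is the *radiation resistance* of the array. Define $k_R,R_R,Z_R$ in the same way for the receive array.

Let $\mathcal E_L$ be the class of all time invariant passive channels with
$$k(t)=k_T(t)\oplus k_R(t)\qquad\text{for }|t|\le L.$$
Waves in vacuum have speed 1. Thus, for vacuum surroundings, $\mathcal E_L$ contains every time invariant system (1) in which the $L$-neighbourhoods of the arrays are disjoint and unaltered. Everything outside them is arbitrary.

## 3 Formulation of Communication Problems

### 3.1 Two Problems

Let $F_T$ be the Hilbert–Schmidt operator (2) on the interval $[0,T]$. Let $C_T(r)$ be the supremum of the mutual information between $x$ and $y$ on $[0,T]$, over all sources with $\mathbb E\int_0^T|x|^2dt\le rT$. Throughout, $r>0$. Define
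$$\varphi(u)=\max_{p\ge0}\tfrac12\bigl(\log(1+pu^2)-p\bigr)=\int_1^\infty\log_+\!\Bigl(\frac u\lambda\Bigr)\frac{2\,d\lambda}{\lambda^3}. \tag{5}$$
Thus $\varphi=0$ on $[0,1]$, and $\varphi(u)=\log u-\frac12+\frac1{2u^2}$ for $u\ge1$. For a function $\Theta:(0,\infty)\to[0,\infty]$ put
$$V_r(\Theta)=\inf_{\theta>0}\Bigl\{\frac r{2\theta^2}+\Theta(\theta)\Bigr\}.$$

The singular value decomposition of $F_T$ reduces (2) to parallel Gaussian channels. The water-filling theorem ([8], Chapters 7 and 8), with water level $\theta^2$, then reads
$$C_T(r)/T=V_r\bigl(\theta\mapsto T^{-1}\varphi[\theta F_T]\bigr). \tag{6}$$
For a time invariant channel, the capacity per unit time on a band is defined by the usual water-filling formula
$$C_\Sigma(r)=V_r(\Theta_\Sigma),\qquad \Theta_\Sigma(\theta)=\int_\Sigma\varphi[\theta H(i\omega)]\,\frac{d\omega}{2\pi}. \tag{7}$$

**Problem A.** Find the supremum of $C_T(r)/T$ over all $T$ and all passive channels with a given coupling $g$.

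**Problem B.** For prescribed arrays, find the capacity of the best distant environment,
$$C^{\rm opt}_\Sigma(r)=\lim_{L\to\infty}\ \sup_{\mathcal E_L}C_\Sigma(r).$$
This limit exists because the classes $\mathcal E_L$ decrease.

### 3.2 Long Time Behaviour

We shall often use the standard identity
$$\log_+[M]=\max_{j\ge0}\,\log\bigl(s_1(M)\cdots s_j(M)\bigr)=\max_{j,X,Y}\,\log|\det(X^*MY)|, \tag{8}$$
where $X,Y$ are isometries defined on $\mathbb C^j$ and empty products equal 1. By (5), inequalities for $\log_+[M/\lambda]$ pass to $\varphi[M]$. The next lemma lets us pass to limits inside $V_r$.

**Lemma 3.1.** Let $\Theta_j\ge0$ be nondecreasing functions with $\liminf\Theta_j\ge\Theta\ge0$ pointwise. Then $\liminf V_r(\Theta_j)\ge V_r(\Theta)$.

**Proof.** Pass to a subsequence that realizes the lower limit and along which near minimizers $\theta_j$ converge to some $\theta_\infty\in[0,\infty]$. If $\theta_\infty=0$, the lower limit is infinite. Otherwise it is at least $r/(2\theta_\infty^2)+\Theta(\theta)$ for each $\theta<\theta_\infty$. This is at least $V_r(\Theta)+r/(2\theta_\infty^2)-r/(2\theta^2)$. Let $\theta\uparrow\theta_\infty$. •

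The impulse response of a lossless cavity does not decay, so the agreement of (6) and (7) needs a proof.

**Theorem 3.2.** For every time invariant passive channel, $T^{-1}\varphi[\theta F_T]\to\Theta_{\mathbb R}(\theta)$ and $C_T(r)/T\to C_{\mathbb R}(r)$ as $T\to\infty$.

**Proof.** Let $F_T^s$ be obtained by multiplying the kernel of $F_T$ by $e^{-s(t-\tau)}$. Put $I(\eta)=\int\varphi[\theta H(\eta+i\omega)]\,d\omega/2\pi$.

For $\eta>0$ the convolution kernel lies in $L_1\cap L_2$, and the Kac–Murdock–Szegő theorem gives $T^{-1}\varphi[\theta F_T^\eta]\to I(\eta)$. (With $u^{2j}$ in place of $\varphi$ this follows by writing the trace as a multiple integral. One then approximates $\varphi(\theta u)/u^2$ uniformly by polynomials in $u^2$.)

The operator $F^\eta_{T+T'}$ is block triangular with diagonal blocks $F^\eta_T$ and $F^\eta_{T'}$. Block diagonal $X,Y$ in (8) show that $\varphi[\theta F_T^\eta]$ is superadditive in $T$. Hence $\varphi[\theta F_T^\eta]\le TI(\eta)$.

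In the Smirnov class, $\log|\det(X^*HY)|$ is at most the Poisson integral of its boundary values. So (8) gives $I(\eta)\le I(0)$. Letting $\eta\downarrow0$, we obtain $\varphi[\theta F_T]\le TI(0)$.

Conversely, $\det(X^*F_T^sY)$ is bounded and analytic for $\operatorname{Re}s\ge0$, and $F_T^{i\omega}$ has the same singular values as $F_T$. The maximum principle and (8) give $\varphi[\theta F_T^\eta]\le\varphi[\theta F_T]$. Thus $\liminf T^{-1}\varphi[\theta F_T]\ge I(\eta)$, and Fatou's lemma lets us replace $I(\eta)$ by $I(0)$.

This proves the first assertion. The second follows from the bound $\varphi[\theta F_T]\le TI(0)$ and Lemma 3.1. •

## 4 Channel Capacity

### 4.1 An Inequality for Triangular Matrices

Causality makes the channel operator the triangular part of another operator, and passivity bounds the trace norm of the latter. We need to know how much information such a triangular part can carry.

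Put $v(u)=\sqrt{(1-4u^2)_+}$ and
$$\chi(u)=\frac1{2\pi}\int_0^\pi\log|1-4u^2\cos^2\alpha|\,d\alpha=\begin{cases}\log\frac{1+v(u)}2,&u\le\frac12,\\ \log u,&u\ge\frac12,\end{cases}\qquad \psi=\chi+1-v. \tag{9}$$
Differentiation, and two integrations by parts, give
$$\psi(0)=0,\qquad u\psi'=1-v,\qquad \psi-u\psi'=\chi,\qquad \int_0^\infty\frac{\psi(u)}{u^2}\,du=\int_0^{1/2}\frac{4\,du}{v(u)}=\pi. \tag{10}$$
Since $u\psi'$ is nondecreasing, $\psi$ is a positive mixture of the functions $\log_+(u/\lambda)$.

**Lemma 4.1.** Let $A$ be a finite complex block matrix and $M$ its block lower triangular part, including the diagonal blocks. Then $\psi[M]\le\|A\|_1$.

**Proof.** Consider the line $q=-\frac12+it$ with the probability measure
$$\varpi(dt)=\frac{dt}{2\pi(t^2+\frac14)}.$$
This is the harmonic measure at $0$ of the half plane $\operatorname{Re}q>-\frac12$. Hence every polynomial $Q$ satisfies
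$$\log|Q(0)|\le\int\log|Q(q)|\,\varpi(dt). \tag{11}$$
Put $M_t=M+qA$ and $\Lambda(\lambda)=\lambda\int\psi[M_t/\lambda]\,\varpi(dt)$. Applying (11) to $\det(X^*(M+qA)Y/\lambda)$ and using (8), we get $\log_+[M/\lambda]\le\int\log_+[M_t/\lambda]\,\varpi(dt)$. Therefore
$$\psi[M]\le\Lambda(1).$$

Next we show that $\Lambda$ is nondecreasing. Let $D=(A-M)^*$. On our line $\bar q=-1-q$, so $M_t^*=-(D+qA^*)$. For real $\tau$ it follows that
$$\det(I-\tau^2M_tM_t^*)=\det\bigl(I+\tau^2(M+qA)(D+qA^*)\bigr).$$
The right side is a polynomial in $q$. It equals 1 at $q=0$, because $MD$ is strictly block triangular. By (11),
$$\int\log|\det(I-\tau^2M_tM_t^*)|\,\varpi(dt)\ge0.$$
Put $\tau=(2/\lambda)\cos\alpha$ and average over $\alpha\in(0,\pi)$. The integrand is bounded above by a multiple of $\log(2+|t|)$, so the integrals may be interchanged. By (9) and (10),
$$\Lambda'(\lambda)=\int\chi[M_t/\lambda]\,\varpi(dt)\ge0.$$

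Finally, the substitution $t=\lambda u$ gives
$$\Lambda(\lambda)=\int\psi\bigl[iuA+\lambda^{-1}(M-\tfrac12A)\bigr]\,\frac{du}{2\pi\bigl(u^2+\frac1{4\lambda^2}\bigr)}.$$
The matrix in brackets has norm $O\bigl((u^2+\frac1{4\lambda^2})^{1/2}\bigr)$, and $\psi(u)=O(\min(u^2,u^{1/2}))$. So the integrand is $O(\min(1,|u|^{-3/2}))$, uniformly in $\lambda$. By dominated convergence and (10),
$$\lim_{\lambda\to\infty}\Lambda(\lambda)=\int\psi[uA]\,\frac{du}{2\pi u^2}=\|A\|_1.\qquad\bullet$$

Lemma 4.1 is in the line of Matsaev's estimate for triangular truncation [9], and of the scalar geometric mean inequality for the Riesz projection in [10]. Subharmonic functions are a classical route to such constants [11], and logarithmic determinants are used for noncommutative $L_p$ estimates in [12]. The positivity step adapts Herman's argument for Lyapunov exponents [13]. The function $\psi$ was suggested by the sum rules of Killip and Simon [14].

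We now pass from $\psi$ to $\varphi$. Let
$$f(\lambda)=\log\lambda-\tfrac12+\lambda^{-2},\qquad a(\lambda)=f(\lambda)-\lambda f'(\lambda)=\log\lambda-\tfrac32+3\lambda^{-2}.$$
On $[\sqrt6,\infty)$ the function $f$ is increasing and concave, and $a$ increases through a unique zero $\lambda_*=3.516\ldots$. The constants of this paper are
$$K=f'(\lambda_*)=\frac{f(\lambda_*)}{\lambda_*}\approx0.2384,\qquad \kappa=\tfrac32K^{2/3}\approx0.5767,\qquad \rho_*=\lambda_*^2-2\approx10.36. \tag{12}$$
Let $f_1(u)=Ku$ for $u\le\lambda_*$ and $f_1(u)=f(u)$ for $u\ge\lambda_*$. This function is $C^1$, increasing and concave.

**Lemma 4.2.** With $A,M$ as above, let $d$ be the smaller dimension of $A$. Then
$$\varphi[M]\le d\,f_1(\|A\|_1/d)\le K\|A\|_1.$$

**Proof.** Fix $\lambda\ge\lambda_*$ and consider the positive measure
$$\mathfrak m(dt)=(\lambda^{-1}-6\lambda^{-3})\,\delta_\lambda(dt)+12\,t^{-4}\mathbf 1_{t>\lambda}\,dt.$$
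It has mass $f'(\lambda)$, and satisfies $\int t\,\mathfrak m(dt)=1$ and $\int t\log t\,\mathfrak m(dt)=\log\lambda+3\lambda^{-2}$.

Put $\tilde\varphi(u)=\int t\,\psi(u/t)\,\mathfrak m(dt)$. Using (10) and the identity $\partial_t\bigl(u^{-2}v(u/t)^3\bigr)=12t^{-3}v(u/t)$, we find
$$u\tilde\varphi'(u)=1-u^{-2}-v(u/\lambda)\bigl(1-2\lambda^{-2}-u^{-2}\bigr).$$
Hence, for $u\ge1$,
$$u(\varphi-\tilde\varphi)'(u)=v(u/\lambda)\bigl(1-2\lambda^{-2}-u^{-2}\bigr).$$

On $[\lambda/2,\infty)$ the difference $\varphi-\tilde\varphi$ is therefore constant. As $u\to\infty$ we have $\tilde\varphi(u)-\log u\to\int t(1-\log t)\,\mathfrak m(dt)$, so the constant is $a(\lambda)\ge0$. On $[0,1]$ the difference is nonpositive. On $[1,\lambda/2]$ it first decreases and then increases. Consequently $\varphi\le a(\lambda)+\tilde\varphi$ everywhere.

Lemma 4.1, applied to $A/t$, now gives
$$\varphi[M]\le a(\lambda)\,d+f'(\lambda)\|A\|_1.$$
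Take $\lambda=\max(\lambda_*,\|A\|_1/d)$. •

### 4.2 Arbitrary Passive Channels

**Theorem 4.3.** Every passive channel with coupling $g$ satisfies, for all $T>0$ and $r>0$,
$$C_T(r)\le\kappa\,T\,(g^2r)^{1/3}.$$

**Proof.** Take $t_j=jT/N$ in (3). Let $\mathbf B$ and $\mathbf G$ be block diagonal with $N$ copies of $B$ and $G$, and put $A=(T/N)\,\mathbf G^*\mathcal K\mathbf B$. Since $\mathcal K\ge0$ has identity diagonal blocks,
$$\|A\|_1\le(T/N)\,\|\mathcal K^{1/2}\mathbf G\|_2\,\|\mathcal K^{1/2}\mathbf B\|_2=gT.$$
The triangular part $M$ of $A$ has entries $(T/N)\,G^*U(t_i,t_j)B$ for $i\ge j$. It has the same nonzero singular values as the corresponding integral operator with piecewise constant kernel. These operators converge to $F_T$ in Hilbert–Schmidt norm as $N\to\infty$.

Lemma 4.2 thus gives $\varphi[\theta F_T]\le K\theta gT$. By (6),
$$C_T(r)/T\le\inf_{\theta>0}\Bigl\{\frac r{2\theta^2}+K\theta g\Bigr\}=\tfrac32(K^2g^2r)^{1/3}.\qquad\bullet$$

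For time invariant channels, this proof and Theorem 3.2 also give
$$\Theta_{\mathbb R}(\theta)\le K\theta g. \tag{13}$$

### 4.3 Prescribed Antennas

For Problem B we localize (13) in frequency. From now on $d=\min(n,m)$. Put
$$f_2(u)=\min(Ku,1)+\log_+(Ku).$$

**Lemma 4.4.** Consider a time invariant passive channel and a point $s=\eta+i\omega_0$ with $\eta>0$. Let $R_j=\operatorname{Re}Z_{jj}(s)$ and $z_0=\|Z_{12}(s)\|_1$. Then $\bigl(P_\eta*\varphi[\theta H(i\,\cdot)]\bigr)(\omega_0)$ is at most each of
$$d\,f_1\Bigl(\frac\theta d\bigl(2\sqrt{\operatorname{tr}R_1\operatorname{tr}R_2}+z_0\bigr)\Bigr),\qquad \tfrac12f_2[2\theta R_1]+\tfrac12f_2[2\theta R_2]+K\theta z_0. \tag{14}$$

**Proof.** By scaling, take $\theta=1$. For $0<\eta'<\eta$, map the unit disc conformally onto the half plane with real part greater than $\eta'$, sending $0$ to $s$. Then $Z$ becomes analytic in the disc and continuous on its closure, with $\operatorname{Re}Z\ge0$.

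Write $\mathcal T_N$ for the $N\times N$ block Toeplitz matrix of a function on the circle. The matrix $\mathcal T_N(Z+Z^*)$ is nonnegative. Its corner $\mathcal T_N(H+Z_{12}^*)$ therefore has trace norm at most $2N\sqrt{\operatorname{tr}R_1\operatorname{tr}R_2}$.

The triangular part of $A=\mathcal T_N\bigl(H+Z_{12}^*-Z_{12}(s)^*\bigr)$ is $\mathcal T_N(H)$. By Lemma 4.2, $N^{-1}\varphi[\mathcal T_N(H)]$ is at most the first quantity in (14). By the block Szegő theorem for singular values [15], it converges to the mean of $\varphi[H]$ over the circle. Letting $\eta'\downarrow0$ and applying Fatou's lemma proves the first bound.

The same argument applies to $DZD$, where $D=D_1\oplus D_2$ and $D_j=\bigl(\max(1,2KR_j)\bigr)^{-1/2}$ is defined by functional calculus. It bounds the Poisson mean of $\varphi[D_2HD_1]$ by
$$K\bigl(\operatorname{tr}D_1R_1D_1+\operatorname{tr}D_2R_2D_2+z_0\bigr).$$
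Horn's inequality for products of singular values, together with (8) and (5), gives $\varphi[H]\le\varphi[D_2HD_1]-\log\det D$. Since $K\operatorname{tr}D_jR_jD_j-\log\det D_j=\frac12f_2[2R_j]$, the second bound follows. •

Define
$$c(\rho)=\begin{cases}\kappa\,\rho^{1/3},&0\le\rho\le\rho_*,\\ \frac12\log(2+\rho),&\rho\ge\rho_*.\end{cases}$$
The function $u^3f_1'(u)$ is increasing: it equals $Ku^3$ up to $\lambda_*$ and $u^2-2$ afterwards. Minimizing in $u$ shows that
$$c(\rho)\le\frac\rho{2u^2}+f_1(u),\quad\text{with equality when }\rho=u^3f_1'(u). \tag{15}$$
In particular the two expressions for $c$ agree at $\rho_*$.

**Theorem 4.5.** Suppose $R_T$ and $R_R$ are absolutely continuous on a neighbourhood of the band $\Sigma$. Put $\gamma(\omega)=2\sqrt{\operatorname{tr}R_T(\omega)\operatorname{tr}R_R(\omega)}$. Then
$$C^{\rm opt}_\Sigma(r)\le\max\Bigl\{\int_\Sigma d\;c\Bigl(\frac{p\gamma^2}{d^3}\Bigr)\frac{d\omega}{2\pi}\ :\ p\ge0,\ \int_\Sigma p\,\frac{d\omega}{2\pi}\le r\Bigr\}, \tag{16}$$
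and
$$C^{\rm opt}_\Sigma(r)\le V_r(\Theta^{(2)}),\qquad \Theta^{(2)}(\theta)=\frac12\int_\Sigma\bigl(f_2[2\theta R_T]+f_2[2\theta R_R]\bigr)\frac{d\omega}{2\pi}. \tag{17}$$

**Proof.** Fix $\eta>0$ and take a channel in $\mathcal E_L$ with $L\ge1$. The difference $\tilde k=k-k_T\oplus k_R$ vanishes on $[-L,L]$. It is the Fourier transform of a measure whose variation is bounded independently of the channel, because $R(\mathbb R)=\pi k(0)$ is fixed.

The function $e_0(t)=e^{-\eta t}\min(1,(t+1)_+)$ lies in $H^1(\mathbb R)$, so its Fourier transform is integrable. Now $(Z-Z_T\oplus Z_R)(\eta+i\omega)$ is the Fourier transform of $e^{-\eta L}e_0(t-L)\tilde k(t)$. Its $L_1(d\omega)$ norm is therefore $O(e^{-\eta L})$, uniformly over $\mathcal E_L$.

Integrate the bounds of Lemma 4.4 over $\omega_0$ in the $\delta$-neighbourhood $\Sigma_\delta$ of $\Sigma$, with respect to $d\omega_0/2\pi$. The left side is at least $\frac2\pi\arctan(\delta/\eta)\,\Theta_\Sigma(\theta)$.

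The integrals of both quantities in (14) depend continuously on $(R_1,R_2,z_0)\in L_1(\Sigma_\delta)$. For the first, this follows from the Lipschitz property of $f_1$, the inequality $|\sqrt x-\sqrt y|^2\le|x-y|$ and Cauchy–Schwarz. For the second, $f_2[\,\cdot\,]$ is Lipschitz in the trace norm.

For small $\delta$ we have $P_\eta*R_T\to R_T$ and $P_\eta*R_R\to R_R$ in $L_1(\Sigma_\delta)$. Let $L\to\infty$, then $\eta\downarrow0$, then $\delta\downarrow0$. We obtain
$$\lim_{L\to\infty}\sup_{\mathcal E_L}\Theta_\Sigma(\theta)\le\min\bigl(\Theta^{(1)}(\theta),\Theta^{(2)}(\theta)\bigr),\qquad \Theta^{(1)}(\theta)=\int_\Sigma d\,f_1\Bigl(\frac{\theta\gamma}d\Bigr)\frac{d\omega}{2\pi}.$$
This proves (17), and also $C^{\rm opt}_\Sigma(r)\le V_r(\Theta^{(1)})$.

It remains to identify $V_r(\Theta^{(1)})$ with the maximum in (16). We may assume $\gamma$ is not almost everywhere zero on $\Sigma$. With $u=\theta\gamma/d$, (15) gives
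$$d\,c(p\gamma^2/d^3)\le \frac p{2\theta^2}+d\,f_1(u),$$
with equality for $p=d\,\theta^2uf_1'(u)$. The integral of this $p$ increases continuously from $0$ to $\infty$ with $\theta$. Choose $\theta$ to make it equal to $r$. •

**Remark 4.6.** For $n=m=1$, $\gamma$ is the largest transfer impedance of a passive one-way link between ports with resistances $R_T$ and $R_R$. Thus $\rho=p\gamma^2$ is the signal to noise ratio of an ideal one-way link. That link carries $\frac12\log(1+\rho)$ per degree of freedom, which is less than $c(\rho)$ for $\rho>0$.

## 5 Maximizing Environments

The environments below are lossless cavities with closely spaced resonances. They are described by the function
$$f_0(u)=\frac1\pi\int_0^\pi\varphi\Bigl(\frac u{2\sin t}\Bigr)dt,$$
which is continuous and nondecreasing, with $f_0(0)=0$. Since $\log(2\sin t)$ has mean zero, $f_0=f$ on $[2,\infty)$. Taking $p=(\rho+2-4\sin^2t)/u^2$ in (5) and averaging gives
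$$f_0(u)\ge\tfrac12\log(2+\rho)-\frac\rho{2u^2}\qquad(u>0,\ \rho\ge2). \tag{18}$$

We also need an averaging principle. Let $\Phi(\omega,t)\in[0,\infty]$ be measurable in $\omega$, and continuous and $2\pi$-periodic in $t$. Then
$$\liminf_{\tau\to\infty}\int\Phi(\omega,\omega\tau)\,d\omega\ge\int\frac1{2\pi}\int_0^{2\pi}\Phi(\omega,t)\,dt\,d\omega. \tag{19}$$
To see this, truncate $\Phi$ and the range of $\omega$, approximate by Fejér means in $t$, and apply the Riemann–Lebesgue lemma.

### 5.1 Coaxial Cavities

Let $\Omega$ be the product of an annulus and an interval $0<z<\ell$, closed by conducting plates. Let $\mathbf e$ be the field $\nabla\log|(\xi_1,\xi_2)|$, normalized in $L_2$ of the annulus. A pair of *TEM antennas* is
$$b=\beta_T(z)\,\mathbf e,\qquad b'=\beta_R(\ell-z)\,\mathbf e,$$
where $\beta_T,\beta_R\in L_2(0,\infty)$ are real and have bounded support.

Take $\sigma=0$ and scalar $\varepsilon(z),\mu(z)$. Then (1) is solved exactly by $\mathbf E=v_1\mathbf e$ and $\mathbf H=v_2\,\mathbf e_3\times\mathbf e$, where
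$$\varepsilon\,\partial_tv_1=-\partial_zv_2+x\beta_T,\qquad \mu\,\partial_tv_2=-\partial_zv_1,\qquad v_1=0\ \text{ at the plates}.$$
The reference surroundings of each antenna are the empty semi-infinite line. The sine transform $\hat\beta(\omega)=\int_0^\infty\beta(z)\sin\omega z\,dz$ diagonalizes that line. It shows that $R_T=\hat\beta_T^2$ and $R_R=\hat\beta_R^2$ are absolutely continuous, and that $\gamma=2|\hat\beta_T\hat\beta_R|$.

Suppose the filling is symmetric about $\ell/2$, and is vacuum from each plate to beyond the antenna. Let $\phi$ solve $(\phi'/\mu)'+\omega^2\varepsilon\phi=0$ with $\phi=\sin\omega z$ near $z=0$. The Green function for $z'<z$ is $\phi(z')\phi(\ell-z)$ divided by the Wronskian $2(\phi\phi'/\mu)(\ell/2)$. Hence
$$H(i\omega)=\frac{i\,\hat\beta_T\hat\beta_R}{\operatorname{Im}\bigl(\Psi(\ell/2)^2\bigr)},\qquad \Psi=\frac{\phi'}{\omega\mu\sqrt Y}+i\sqrt Y\,\phi,\qquad Y=\sqrt{\varepsilon/\mu}. \tag{20}$$
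In the empty cavity $\Psi=e^{i\omega z}$, so $|H|=\gamma/(2|\sin\omega\ell|)$. This already settles Problem A.

**Theorem 5.1.** For all $g,r>0$ and $n,m\ge1$, the supremum in Problem A equals $\kappa(g^2r)^{1/3}$. It is approached by $\lim_{T\to\infty}C_T(r)/T$ for empty coaxial cavities with one active antenna at each end.

**Proof.** Theorem 4.3 gives the upper bound. For the lower bound take $\beta_T=\beta_R=\beta$ with $\|\beta\|^2=g$, and set any other antennas to zero. By Plancherel's theorem, $\int2\hat\beta^2\,d\omega/2\pi=g$.

Let $\Delta=(g^2r/\rho_*)^{1/3}$, and let $\Sigma$ be any band of measure $2\pi\Delta$. Functions of bounded support are dense in $L_2$. So we can choose a sequence of such $\beta$ with $2\hat\beta^2\to(g/\Delta)\mathbf 1_\Sigma$ almost everywhere.

First let $\ell\to\infty$, using (19), and then pass to the limit in $\beta$, using Fatou's lemma. The resulting lower limit of $\Theta_{\mathbb R}(\theta)$ is at least $\Delta f_0(\theta g/\Delta)$. By (18) with $\rho=\rho_*$,
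$$\Delta f_0(\theta g/\Delta)\ge\Delta\,c(\rho_*)-\frac{\rho_*\Delta^3}{2\theta^2g^2}=\kappa(g^2r)^{1/3}-\frac r{2\theta^2}.$$
Apply Lemma 3.1 to each of the two limits, and then Theorem 3.2. •

Here the antennas were shaped so that $\rho=\rho_*$. If they are prescribed, then at frequencies where $\rho<\rho_*$ the environment must concentrate their radiation resistance on a fraction of the spectrum. A layered filling can do this.

**Theorem 5.2.** For any pair of TEM antennas, any band $\Sigma$ and any $r>0$,
$$C^{\rm opt}_\Sigma(r)=\max\Bigl\{\int_\Sigma c\bigl(4R_TR_R\,p\bigr)\frac{d\omega}{2\pi}\ :\ p\ge0,\ \int_\Sigma p\,\frac{d\omega}{2\pi}\le r\Bigr\}. \tag{21}$$
This value is approached by closed coaxial cavities containing finitely many lossless layers with $\varepsilon,\mu\ge1$, all arbitrarily far from the antennas.

**Proof.** The upper bound is (16). For the lower bound we use the classical relation between layered media and orthogonal polynomials [16].

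*Step 1: realizing a weight.* Starting from each plate, place layers $j=0,\dots,N-1$ with travel time $h$ and admittances $Y_j$, where $Y_0=1$. Join the two stacks by a central layer with admittance $Y_N$ and travel time $2\tau$. Any admittance is obtained with $\min(\varepsilon,\mu)=1$, and then $Y_j=1$ means vacuum.

Across one of the first $N$ layers, $\Psi$ is multiplied by $e^{i\omega h}$. At an interface $\phi$ and $\phi'/\mu$ are continuous, so $\Psi$ becomes
$$\frac{\Psi-\alpha_j\bar\Psi}{\sqrt{1-\alpha_j^2}},\qquad \alpha_j=\frac{Y_{j+1}-Y_j}{Y_{j+1}+Y_j}.$$
Let $\Psi_j$ be the value at the start of layer $j$, and put $\zeta=e^{2i\omega h}$. Then $Q_j=e^{ij\omega h}\Psi_j$ satisfies
$$Q_0=1,\qquad \sqrt{1-\alpha_j^2}\;Q_{j+1}=\zeta Q_j-\alpha_j\zeta^j\bar Q_j.$$
This is Szegő's recursion, and (20) becomes
$$|H(i\omega)|=\frac{\gamma(\omega)\,|Q_N(\zeta)|^{-2}}{2\,|\sin(2\omega\tau+2\arg\Psi_N)|}. \tag{22}$$

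We use the following facts ([17], Chapters XI and XII). Let $w$ be a strictly positive even trigonometric polynomial with mean 1. Its orthonormal polynomials on the circle satisfy this recursion with real $\alpha_j\in(-1,1)$, and $|Q_N(e^{ix})|^{-2}\to w(x)$ uniformly. If the Fourier coefficients of $w$ of orders $1,\dots,j_0$ vanish, then $\alpha_j=0$ for $j<j_0$.

*Step 2: choosing the weight.* Let $p$ be the even maximizer found in the proof of Theorem 4.5, and put $\rho=p\gamma^2$. Fix $h>0$ and let
$$\Sigma'=\{\omega\in\Sigma:\ \rho(\omega)>0,\ |\omega|\le\pi/(2h)\}.$$
Put $\delta=\min\bigl(1,(\rho/\rho_*)^{1/3}\bigr)$ on $\Sigma'$, and $\delta=1$ elsewhere. On the torus $[-\pi,\pi]^2$ define
$$\Pi(2h\omega,t)=\delta(\omega)^{-1}\,\mathbf 1_{|t|\le\pi\delta(\omega)}.$$
Its Fejér means $\Pi_\nu$, of degree $\nu$ in each variable, are strictly positive, even in each variable, and have mean 1 in $t$. Along a subsequence they converge to $\Pi$ almost everywhere.

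For an integer $J>\nu$ take $w(x)=\Pi_\nu(x,Jx)$. This weight has mean 1, and its Fourier coefficients of orders $1,\dots,J-\nu-1$ vanish. So the cavity of Step 1 is empty within distance $(J-\nu)h$ of each plate. For any given $L$, it belongs to $\mathcal E_L$ once $J$ and $N$ are large.

*Step 3: passing to the limit.* Let $\tau,N,J,\nu\to\infty$ in this order. By (22), (19) and Fatou's lemma, the successive lower limits of $\Theta_\Sigma(\theta)$ are bounded below by the integrals over $\Sigma'$, with respect to $d\omega/2\pi$, of
$$f_0\bigl(\theta\gamma|Q_N|^{-2}\bigr),\qquad f_0\bigl(\theta\gamma\,w(2h\omega)\bigr),\qquad \frac1{2\pi}\int_{-\pi}^\pi f_0\bigl(\theta\gamma\,\Pi_\nu(2h\omega,t)\bigr)dt,\qquad \delta f_0(\theta\gamma/\delta).$$
On $\Sigma'$ we have $\rho/\delta^3\ge\rho_*$. So (18) gives
$$\delta f_0(\theta\gamma/\delta)\ge\frac\delta2\log\Bigl(2+\frac\rho{\delta^3}\Bigr)-\frac p{2\theta^2}=c(\rho)-\frac p{2\theta^2}.$$
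By Lemma 3.1, applied at each stage, the supremum of $C_\Sigma(r)$ over these cavities is at least $\int_{\Sigma'}c(\rho)\,d\omega/2\pi$. Let $h\downarrow0$. •

Taking $d$ separate copies of the line shows that (16) is also attained for every $d$.

### 5.2 Spherical Cavities

Let $b_1,\dots,b_n\in L_2(\mathbb R^3,\mathbb R^3)$ have compact support, and let $b'_j(\xi)=b_j(-\xi)$. Take free space as the reference surroundings. Both arrays then have the same resistance measure. It is absolutely continuous away from $\omega=0$, with a continuous density $R(\omega)$.

Translate the arrays by $\xi_0$ and $-\xi_0$ respectively, and enclose them in the empty conducting sphere $|\xi|=\ell$. Denote the capacity of this channel by $C_\Sigma^{\xi_0,\ell}(r)$, and put
$$C^{\rm sph}_\Sigma(r)=\liminf_{|\xi_0|\to\infty}\ \liminf_{\ell\to\infty}\ C^{\xi_0,\ell}_\Sigma(r).$$

**Theorem 5.3.** For every such array, every compact band $\Sigma$ not containing $0$, and every $r>0$,
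$$C^{\rm sph}_\Sigma(r)\le C^{\rm opt}_\Sigma(r)\le C^{\rm sph}_\Sigma(1.263\,r). \tag{23}$$
Suppose moreover that $n=1$, and that a maximizer in (16) satisfies $p\gamma^2\ge\rho_*$ on $\Sigma$. (This holds for all large $r$ if $R>0$ on $\Sigma$.) Then
$$C^{\rm sph}_\Sigma(r)=C^{\rm opt}_\Sigma(r)=\int_\Sigma\tfrac12\log(2+4R^2p)\,\frac{d\omega}{2\pi}.$$

**Proof.** For each $L$ the spherical channel belongs to $\mathcal E_L$ when $|\xi_0|$, and then $\ell$, are large. This gives the first inequality in (23).

*Step 1: the transfer function.* We use the multipole form of the Green function ([18], Chapter 10). Since $H(-i\omega)=\overline{H(i\omega)}$, we may take $\omega>0$. Let $\mathbf E_\alpha$ be the real regular TE and TM waves at frequency $\omega$. Normalize them so that the free space mutual resistance of two currents $b,b'$ is $\sum_\alpha(b',\mathbf E_\alpha)(b,\mathbf E_\alpha)$.

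Let $H^\infty$ be the free space transfer function of the translated arrays. Adding the regular waves that cancel the tangential field on the wall gives
$$H_{jk}(i\omega)=H^\infty_{jk}(i\omega)-\sum_\alpha\Bigl(1-i\,\frac{\mathsf y_\alpha(\omega\ell)}{\mathsf j_\alpha(\omega\ell)}\Bigr)(b'_j,\mathbf E_\alpha)(b_k,\mathbf E_\alpha).$$
For a TE wave of order $l$, $\mathsf j_\alpha$ and $\mathsf y_\alpha$ are the Riccati–Bessel functions, which behave like $\sin(x-l\pi/2)$ and $-\cos(x-l\pi/2)$ for large $x$. For a TM wave they are the derivatives of these functions.

We have $\mathbf E_\alpha(-\xi)=\pm\mathbf E_\alpha(\xi)$, with sign $(-1)^l$ for TE waves and $(-1)^{l+1}$ for TM waves. So $\mathsf y_\alpha/\mathsf j_\alpha$ behaves like $-\cot x$ for all even waves, and like $\tan x$ for all odd waves.

Let $R^+$ and $R^-$ be the matrices $\sum_\alpha(b_j,\mathbf E_\alpha)(b_k,\mathbf E_\alpha)$ summed over the even and the odd waves. Then $R^++R^-=R$ and $R^+-R^-=\operatorname{Re}H^\infty$. If the currents contain only finitely many orders $l$, it follows that, as $\ell\to\infty$,
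$$H(i\omega)-i\bigl(\operatorname{Im}H^\infty-R^+\cot\omega\ell-R^-\tan\omega\ell\bigr)\to0\quad\text{in measure on }\Sigma. \tag{24}$$

Different orders do not interact. So discarding the orders above $l_0$ changes $H$, and $H^\infty$, by the transfer function of a passive channel whose coupling tends to $0$ as $l_0\to\infty$. By (13), this change is small in measure, uniformly in $\ell$. The series for $R^\pm$ converge pointwise. Hence (24) holds for all the arrays considered.

*Step 2: a lower bound for the sphere.* As $|\xi_0|\to\infty$, the decay of the free space Green function gives $H^\infty\to0$ on $\Sigma$, so $R^\pm\to R/2$. Also $\frac12(\cot t+\tan t)=1/\sin2t$.

Since $\varphi$ is Lipschitz, the error in (24) does not affect the limits of truncated integrals. We may therefore apply (19) as $\ell\to\infty$, Fatou's lemma as $|\xi_0|\to\infty$, and Lemma 3.1 at both stages. This gives
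$$C^{\rm sph}_\Sigma(r)\ge V_r(\Theta^{(0)}),\qquad \Theta^{(0)}(\theta)=\int_\Sigma f_0[2\theta R(\omega)]\,\frac{d\omega}{2\pi}. \tag{25}$$

*Step 3: comparison with the upper bounds.* Let $\Gamma=3\pi K/2$. We claim that
$$f_0(u)\ge f_2(u/\Gamma)=\min\Bigl(\frac{2u}{3\pi},1\Bigr)+\log_+\frac{2u}{3\pi}.$$
For $u\le\pi$, the inequality $\sin t\le t$ gives
$$f_0(u)\ge\frac2\pi\int_0^{u/2}\varphi\Bigl(\frac u{2t}\Bigr)dt=\frac{2u}{3\pi}.$$
For $u\ge3\pi/2$, use $f_0(u)\ge\log u-\frac12$ and $\log(3\pi/2)>\frac32$. Between these ranges, use the concavity of $f_0=f$. This proves the claim.

Thus $\Theta^{(2)}(\theta)\le\Theta^{(0)}(\Gamma\theta)$. By (17) and (25),
$$C^{\rm opt}_\Sigma(r)\le V_{\Gamma^2r}(\Theta^{(0)})\le C^{\rm sph}_\Sigma(\Gamma^2r).$$
Since $\Gamma^2<1.263$, this proves (23).

Finally let $n=1$, so that $\gamma=2R$, and suppose $\rho=p\gamma^2\ge\rho_*$ on $\Sigma$. By (18), $f_0(\theta\gamma)\ge c(\rho)-p/(2\theta^2)$. So the lower bound (25) reaches the upper bound (16). •

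**Remark 5.4 (Noisy Sources and Drive Power).** Additive source noise independent of the input, as in the stochastic Maxwell equations of [1], cannot increase mutual information. The upper bounds therefore persist. They also persist if the budget charges for the work done on the field in addition to $|x|^2$, as in [3], because that work is nonnegative.

For the band capacities, this extra charge does not lower the values reached in this section. In our cavities $\operatorname{Re}Z(i\omega)=0$ outside a discrete set of resonances. A stationary source whose spectrum avoids small neighbourhoods of that set does no mean work, and loses arbitrarily little rate.

## 6 Conclusion

Causality and passivity alone limit the capacity of a Maxwell channel with square integrable antennas to $\kappa(g^2r)^{1/3}$ per unit time, and coaxial cavities show that the constant cannot be lowered. For prescribed antennas, the capacity of the best distant time invariant environment has been found exactly for TEM antennas. For an array in free space and its point reflection, on a compact band of nonzero frequencies, it has been found to within 1.02 dB.

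The optimal values are approached by lossless cavities of growing size, and we have not quantified the cost of finite size or wall loss. The exact solution of Problem B for general arrays remains open. So do the versions with feedback, and with the Dirichlet boundary sources of [1], whose input operators are unbounded on the energy space.
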